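\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ph}{\boldsymbol{\varphi}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Nested quadrature rules for Bayesian prediction\\ at a cost proportional to the information gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A quadrature rule for Bayesian prediction must be updated whenever the posterior changes, and each new node costs a model evaluation. For exactness on a space of dimension $D$, Tchakaloff's theorem guarantees at most $D$ new nodes per update. We bound the total cost independently of the number of updates. For any prior and observation model, a deterministic online construction yields nested rules that are exact for every successive posterior and whose negative weights have total size at most $\eta$. It uses on average at most $450D(1+I)/\eta$ nodes, where $I$ is the mutual information between parameter and data. This order is optimal, and nodes fixed in advance can require a number exponential in $I$. A second, randomized construction uses $\mathcal O(D\log D\,\log(K/\eta)\log(1/\eta))$ nodes on average while the posterior stays below $K$ times the prior. Both logarithms involving $\eta$ are necessary. For $\eta=0$, infinitely many nodes can be required.
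\end{abstract}

\section{Introduction}
A Bayesian prediction is an integral of a model output against a posterior. If the model is expensive, the cost of the prediction is the number of parameter values at which the model is run. The posterior seldom stays fixed during a computation: measurements arrive, a likelihood is tempered, or a surrogate is refined. One would like to follow these changes while reusing the runs already made.

Van den Bos, Sanderse, and Bierbooms~\cite{BSB} proposed to do so with quadrature rules that are nested, have positive weights, and are exact on a polynomial space with respect to the current distribution. Their update, based on~\cite{BSBB}, adds at most $D$ nodes if the space has dimension $D$. After $t$ updates this gives a total of order $Dt$, which is also the cost of discarding all old nodes each time. Two questions therefore remain. How many nodes does a nested construction really need? And how much is gained over a rule whose nodes are chosen from the prior alone?

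For one fixed distribution much is known. Positive rules with $D$ nodes exist~\cite{Ric,Tch}, and they can be extracted from random samples~\cite{BNT}. Neumayer, Sch\"afer, and Ullrich~\cite{NSU} showed that $\mathcal O(D\log D)$ suitably drawn points suffice. Pruned rules can be made stable under sufficiently small perturbations of the measure~\cite{BCN}. Recombination~\cite{LL} keeps an evolving rule small, but it does not bound the number of nodes used over time.

Related questions arise in the sparsification of norms. Sparsifiers of linear size exist for $\ell_2$~\cite{BSS} and, by recent work of Reis and Rothvoss~\cite{RR}, for $\ell_1$. Nearly linear size is known for one-sided losses~\cite{MO}. The online methods of~\cite{CMP,WY,GKP} treat a measure to which mass is only added. A posterior also loses mass, usually on most of the domain, and the old weights must then shrink without becoming negative.

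The goal of this article is to determine the cost of following a posterior. Up to a constant, the answer is \emph{$D/\eta$ nodes per unit of information in the data}, where $\eta$ is the permitted negative weight. The upper bound needs no smoothness, identifiability, or unimodality, and the distributions may depend on the nodes chosen earlier. Nodes fixed in advance can be exponentially more expensive. For very small $\eta$, a second construction has a cost that is polylogarithmic in $1/\eta$. We know of no earlier bound on nested quadrature in terms of information.

Several ideas are borrowed. The first construction uses the volume of a Minkowski difference with a zonoid, as in~\cite{RR}, as a greedy potential in the spirit of~\cite{BSS,CMP}. The new step is an exponentially weighted volume on a cone, which controls the negative weights. The second construction uses the sampling theorem of~\cite{NSU}, Lewis weights~\cite{Lew,CP}, a defensive mixture~\cite{Hes}, and coupling through one Poisson process~\cite{LE}. There the new step is a bound on the movement of Lewis weights along a martingale.

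Section~\ref{sec:prelim} describes the setting. Section~\ref{sec:rules} states the upper bounds and gives the constructions, which are analyzed in Section~\ref{sec:analysis}. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Bayesian prediction}
Let $\mu$ be a prior on a measurable space $\Omega$. After observations $z_1,\dots,z_t$ with likelihood $q$, the posterior is
\[
 \pi_t=p_t\,\mu,\qquad p_t(x)=\frac{q(z_1,\dots,z_t\mid x)}{q(z_1,\dots,z_t)}.
\]
If the data are distributed according to the Bayesian model, then $p_0=1$ and $(p_t(x))_{t\ge0}$ is a nonnegative martingale for $\mu$-almost every $x$. Any jointly measurable sequence of random probability densities with these two properties is called a \emph{Bayesian sequence}. Its information gain is
\[
 I_t=\E\,\mathrm{KL}(\pi_t\,\|\,\mu)=\E\int_\Omega p_t\log p_t\dd\mu .
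\]
For posteriors this is the mutual information between the parameter and the first $t$ observations.

For an arbitrary sequence of probability measures, define the \emph{envelope} and its mass by
\[
 \tau_t=\pi_0\vee\dots\vee\pi_t,\qquad \Lambda_t=\tau_t(\Omega).
\]
Here $\vee$ is the least upper bound of measures, that is, the pointwise maximum of their densities.

\subsection{Quadrature rules}
Let $\Phi$ be a space of bounded measurable functions on $\Omega$ that contains the constants and has dimension $D\ge2$. Polynomials on a bounded domain are the main example. Fix a basis and write $\ph(x)=(1,\varphi_2(x),\dots,\varphi_D(x))\in\R^D$. We use the notation $y_\pm=\max(\pm y,0)$.

\subsubsection{Exactness and nearly positive weights}
A rule with nodes $x_k$ and weights $w_k$ is called \emph{$\eta$-positive for $\pi$} if
\[
 \sum_k w_k\,\ph(x_k)=\int_\Omega\ph\dd\pi\qquad\text{and}\qquad\sum_k (w_k)_-\le\eta .
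\]
For $\eta=0$ it is called positive. Every finite measure has a positive rule with at most $D$ nodes~\cite{Ric,Tch}.

Suppose $|f-\varphi|\le\psi$ on $\Omega$, with $\varphi,\psi\in\Phi$. Exactness and $|w_k|=w_k+2(w_k)_-$ give
\begin{equation}\label{eq:error}
 \Bigl|\int_\Omega f\dd\pi-\sum_k w_kf(x_k)\Bigr|\le 2\int_\Omega\psi\dd\pi+2\eta\|\psi\|_\infty .
\end{equation}
For a probability measure $\pi$, constant $\psi$ yields the Lebesgue bound $2(1+\eta)\inf_{\varphi\in\Phi}\|f-\varphi\|_\infty$, which is the form of estimate sought in~\cite{BSB}. It holds for all integrands at once. If $\eta$ is very small, \eqref{eq:error} says more: $f$ needs to be approximated well only where $\pi$ has its mass.

\subsubsection{Nesting}
An \emph{online procedure} receives $\pi_0,\pi_1,\dots$ one at a time. On receiving $\pi_t$ it chooses a finite set $X_t\supseteq X_{t-1}$ and weights on $X_t$. Its cost is $|X_t|$. As in the quadrature step of~\cite{BSB}, computations with the current distribution are not charged. If $\pi_t$ comes from a surrogate, its distance to the true posterior is a separate source of error.

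\section{Nested quadrature rules for a changing posterior}\label{sec:rules}

\subsection{Bounds on the number of nodes}
\begin{theorem}\label{thm:main}
Let $0<\eta\le1$. There is a deterministic online procedure that, for every sequence of probability measures and every $t$, returns an $\eta$-positive rule for $\pi_t$ with
\begin{equation}\label{eq:envelope}
 |X_t|\le 280\,\frac{D\Lambda_t}{\eta}.
\end{equation}
The sequence may depend on the nodes chosen earlier. For a Bayesian sequence,
\begin{equation}\label{eq:information}
 \E|X_t|\le 450\,\frac{D(1+I_t)}{\eta}.
\end{equation}
\end{theorem}

For the second result, let $N(K)$ be the number of nodes selected before the first time at which $\|p_t\|_\infty>K$. If there is no such time, all nodes are counted.

\begin{theorem}\label{thm:precise}
Let $0<\eta\le1/2$. There is a randomized online procedure that always returns both a positive rule for $\pi_t+\eta\mu$ and an $\eta$-positive rule for $\pi_t$. For every Bayesian sequence that is independent of the random choices of the procedure, and every $K\ge1$,
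\[
 \E N(K)\le C\,D\log D\,\log(K/\eta)\log(1/\eta),
\]
where $C$ is an absolute constant. The procedure does not depend on $K$.
\end{theorem}

\subsection{Deterministic construction}\label{sec:det}
The construction is first described for a known bound $\Lambda\ge1$ on the mass of the envelope. Set
\[
 \beta=\frac{5D}{\eta},\qquad \vartheta=\frac{D}{\Lambda},\qquad \gamma=\frac{\eta}{20\Lambda}.
\]
For a finite set $X\subseteq\Omega$, let $C_X$ be the convex cone generated by $\ph(X)$. For a finite measure $\tau$, let
\[
 B(X,\tau)=\Bigl\{y\in\R^D:\ y+\int_\Omega\ph\dd\sigma\in C_X\text{ for all measures }0\le\sigma\le\tau\Bigr\}.
\]
A point of this set is a single correction that makes every measure below $\tau$ representable by positive weights on $X$. Note that $B(X,\tau)\subseteq B(X,0)=C_X$. The first coordinate $y_1$ is the mass of the correction. Since small corrections are wanted, sets are measured by
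\[
 F(B)=\int_B e^{-\beta y_1}\dd y .
\]

Suppose $C_X$ has nonempty interior, and let $v_j$ be the inner unit normals of its facets. Then
\begin{equation}\label{eq:polyhedron}
 B(X,\tau)=\{y:\langle v_j,y\rangle\ge b_j\text{ for all }j\},\qquad b_j=\int_\Omega\langle v_j,\ph\rangle_-\dd\tau .
\end{equation}
This polyhedron $B$ contains a translate of $C_X$, so $0<F(B)<\infty$. Let $S_j$ be the $(D-1)$-dimensional integral of $e^{-\beta y_1}$ over $B\cap\{\langle v_j,y\rangle=b_j\}$. Define the \emph{score} of a point $x$ by
\[
 \ell(x)=\frac1{F(B)}\sum_j S_j\,\langle v_j,\ph(x)\rangle_- .
\]
The score measures both the loss caused by new mass at $x$ and the gain obtained from a new node at $x$.

\begin{lemma}\label{lem:score}
For every finite measure $\delta$ and every $x\in\Omega$,
\begin{align}
 \frac{\mathrm d}{\mathrm ds}\Big|_{s=0+}\log F\bigl(B(X,\tau+s\delta)\bigr)&=-\int_\Omega\ell\dd\delta,\label{eq:loss}\\
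 F\bigl(B(X\cup\{x\},\tau)\bigr)&\ge\Bigl(1+\frac{\ell(x)}{\beta}\Bigr)F\bigl(B(X,\tau)\bigr).\label{eq:gain}
\end{align}
\end{lemma}

\begin{proof}
No two normals $v_j$ are parallel, and $e^{-\beta y_1}$ decays exponentially in $|y|$ on every translate of $C_X$. By dominated convergence each $S_j$ is therefore continuous in the offsets $(b_i)_i$. Slicing perpendicular to $v_j$ gives $\partial F/\partial b_j=-S_j$. The chain rule and \eqref{eq:polyhedron} now give \eqref{eq:loss}.

The set $B(X\cup\{x\},\tau)$ contains $B+\R_+\ph(x)$. A line with direction $\ph(x)$ can leave $B$ only through a facet with $\langle v_j,\ph(x)\rangle<0$. Hence $(B+\R_+\ph(x))\setminus B$ is, up to a null set, the disjoint union of the half-infinite prisms over those facets. The first coordinate of $\ph(x)$ is $1$, so the prism over facet $j$ contributes
\[
 S_j\langle v_j,\ph(x)\rangle_-\int_0^\infty e^{-\beta s}\dd s
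\]
to $F$. Summing over $j$ proves \eqref{eq:gain}.
\end{proof}

\paragraph{Initial nodes.}
The quantity $F(C_X)$ is a constant multiple of the $(D-1)$-dimensional volume of the convex hull of $\ph(X)$. Since $\ph(\Omega)$ is bounded and spans $\R^D$, the supremum of
\[
 \log F(C_X)-\gamma|X|
\]
over finite sets is a real number.

This supremum can be restricted to $|X|\le2D/\gamma$. Indeed, triangulate the convex hull with vertices in $\ph(X)$. Each simplex has $D$ vertices, so some node can be removed at the loss of at most a fraction $D/|X|$ of the volume. If $|X|>2D/\gamma$, then $\log(1-D/|X|)\ge-\gamma$, and the removal does not decrease the objective.

Choose $X^0$ with $|X^0|\le2D/\gamma$ and with objective within $1$ of the supremum. Then $C_{X^0}$ has nonempty interior, and
\begin{equation}\label{eq:initial}
 \log F(C_X)\le\log F(C_{X^0})+1+\gamma\bigl(|X|-|X^0|\bigr)\quad\text{for all finite }X.
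\end{equation}
The procedure starts with $X=X^0$ and $\tau=0$.

\paragraph{Adding nodes.}
Suppose the envelope grows from $\tau$ to $\tau+\delta$. Write $F_s=F(B(X,\tau+s\delta))$ and put $s_0=0$. Let $s^*$ be the largest $s\in[s_0,1]$ with
\[
 \log F_s\ge\log F_{s_0}-\vartheta\,(s-s_0)\,\delta(\Omega).
\]
If $s^*=1$, the update is complete. Otherwise \eqref{eq:loss}, applied at $\tau+s^*\delta$, gives $\int\ell\dd\delta\ge\vartheta\,\delta(\Omega)>0$. Some point $x$ therefore has $\ell(x)\ge\vartheta$. Add it to $X$, set $s_0=s^*$, and repeat. The point is new, because existing nodes have score zero.

\subsection{Randomized construction}\label{sec:rand}
The first construction never forgets mass, because the envelope only grows. To reach very small $\eta$ cheaply, the nodes should also follow the loss of mass.

After deleting a $\mu$-null set, we may assume that no nonzero element of $\Phi$ vanishes almost everywhere. This can only lower $D$, and if $D$ drops to $1$ a single node suffices. For an integrable function $g$ with $\inf g>0$, define
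\[
 \Gamma(g)=\min_{U\succ0}\Bigl\{\int_\Omega|U\ph|\,g\dd\mu-\log\det U\Bigr\},\qquad \omega_g=|U_g\ph|.
\]
Here $|\cdot|$ is the Euclidean norm and $U_g$ is the minimizer, which exists and is unique by coercivity and strict convexity. The first-order condition is
\begin{equation}\label{eq:lewis}
 \int_\Omega\frac{(U_g\ph)(U_g\ph)^{\mathsf T}}{\omega_g}\,g\dd\mu=\mathrm{Id},\qquad\text{so that}\qquad\int_\Omega\omega_g\,g\dd\mu=D .
\end{equation}
Thus $\omega_g/D$ is the $L_1$ Lewis density of $\Phi$ with respect to $g\mu$~\cite{Lew}.

\begin{lemma}\label{lem:lewis}
The function $\Gamma$ is increasing, $\Gamma(cg)=\Gamma(g)+D\log c$ for $c>0$, and
\begin{equation}\label{eq:concave}
 \Gamma(g')\le\Gamma(g)+\int_\Omega\omega_g\,(g'-g)\dd\mu .
\end{equation}
Moreover, $g\le cg'$ implies $\omega_{g'}\le c\,\omega_g$.
\end{lemma}

\begin{proof}
The first three statements follow directly from the definition as a minimum. The last is the known monotonicity of Lewis weights~\cite{CP}, and we recall its proof. Let $s=\sup\omega_{g'}/\omega_g$, which is finite. By \eqref{eq:lewis}, $U_g^{-2}=\int\ph\ph^{\mathsf T}g/\omega_g\dd\mu$. Hence $U_{g'}^{-2}\succeq U_g^{-2}/(cs)$, which gives $\omega_{g'}^2\le cs\,\omega_g^2$. Therefore $s^2\le cs$.
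\end{proof}

We use the following result without proof.

\begin{lemma}[{\cite[Theorem~1.1]{NSU}}]\label{lem:nsu}
Let $c\ge1$ and $0<\varepsilon<1$, and let $\varrho$ be a probability density with respect to $\mu$ satisfying $\omega_gg/D\le c\varrho$. If at least $134\,cD\log(4D/\varepsilon)$ points are drawn independently from $\varrho\mu$, then with probability at least $1-\varepsilon$ they carry a positive rule for $g\mu$.
\end{lemma}

Put $g_t=1+p_t/\eta$, so that $\eta g_t\mu=\pi_t+\eta\mu$. Define a delayed copy of this sequence by $\tilde g_0=g_0$ and
\[
 \tilde g_t(x)=\begin{cases}\tilde g_{t-1}(x)&\text{if }\tfrac12<g_t(x)/\tilde g_{t-1}(x)<2,\\ g_t(x)&\text{otherwise.}\end{cases}
\]
Let $\lambda_t=\omega_{\tilde g_t}\tilde g_t$ and $\kappa=3216\log(4D^5)$. Fix one Poisson process on $\Omega\times\R_+$ whose intensity is the product of $\mu$ and Lebesgue measure.

Nodes are added only at the \emph{refinement times} $t_0=0$ and
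\begin{equation}\label{eq:times}
 t_{j+1}=\min\Bigl\{t>t_j:\ \int_\Omega\omega_{g_{t_j}}|g_t-g_{t_j}|\dd\mu>\frac1{2\sqrt D}\Bigr\}.
\end{equation}
At such a time $t$, two steps are taken.
\begin{enumerate}
\item Add $x$ as a node for every Poisson point $(x,u)$ with $u\le\kappa\lambda_t(x)$.
\item Consider the $2D$ functions
\[
 g^{\pm i}=g_t\Bigl(1\pm\frac{(U_{g_t}\ph)_i}{2\,\omega_{g_t}}\Bigr),\qquad i=1,\dots,D.
\]
Whenever the points of step~1 carry no positive rule for $g^{\pm i}\mu$, add the at most $D$ nodes of such a rule.
\end{enumerate}

These nodes suffice until the next refinement time. To see this, write $U=U_{g_t}$ and $m=\int\ph g_t\dd\mu$. By \eqref{eq:lewis}, $U\int\ph g^{\pm i}\dd\mu=Um\pm\frac12e_i$. By convexity, $C_{X_t}$ then contains every $m'$ with $|U(m'-m)|\le1/(2\sqrt D)$. By \eqref{eq:times}, this includes the moments of $g_s\mu$ for all $s$ from $t$ until just before the next refinement.

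Hence there is always a positive rule for $\pi_s+\eta\mu$. Since $g_0$ is constant, $X_0$ also carries a positive rule for $\mu$. Subtracting $\eta$ times that rule gives an $\eta$-positive rule for $\pi_s$.

\section{Cost analysis}\label{sec:analysis}

\subsection{Cost in terms of the envelope}
Consider the construction of Section~\ref{sec:det} at any moment, with current measure $\tau$ satisfying $\tau(\Omega)\le\Lambda$. Suppose $n$ nodes have been added to $X^0$, and let $B=B(X,\tau)$.

By \eqref{eq:gain}, each addition raised $\log F$ by at least $\log(1+\vartheta/\beta)\ge2\gamma$. The growth of the measure lowered it by at most $\vartheta\Lambda=D$ in total. Together with \eqref{eq:initial}, this gives
\begin{equation}\label{eq:invariant}
 \log F(B)\ \ge\ \log F(C_{X^0})+2\gamma n-D\ \ge\ \log F(C_X)+\gamma n-D-1 .
\end{equation}
Since $B\subseteq C_X$, it follows that $n\le(D+1)/\gamma$. In particular every update terminates, and
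\begin{equation}\label{eq:phase}
 |X|\le\frac{3D+1}{\gamma}\le70\,\frac{D\Lambda}{\eta}.
\end{equation}

The same inequality bounds the negative weights. Rescaling the cone shows that $\int_{C_X}e^{-\beta y_1/2}\dd y=2^DF(C_X)$. If every $y\in B$ had $y_1\ge\eta$, then, because $D\ge2$,
\[
 F(B)\le e^{-\beta\eta/2}\,2^DF(C_X)=(2e^{-5/2})^DF(C_X)<e^{-D-1}F(C_X).
\]
This contradicts \eqref{eq:invariant}. Hence some $y\in B$ has $y_1<\eta$.

Let $\pi\le\tau$. Both $y$ and $y+\int\ph\dd\pi$ lie in $C_X$, so
\[
 y=\sum_k w_k'\,\ph(x_k),\qquad y+\int_\Omega\ph\dd\pi=\sum_k w_k''\,\ph(x_k),\qquad w_k',w_k''\ge0 .
\]
The first coordinate gives $\sum_kw_k'=y_1<\eta$. The weights $w_k''-w_k'$ therefore form an $\eta$-positive rule for $\pi$.

If no bound $\Lambda$ is known, use the smallest $\Lambda\in\{1,2,4,\dots\}$ with $\Lambda\ge\Lambda_t$. When this value changes, restart the construction with $\tau_t$ as its first increment, and keep the old nodes with weight zero. The values of $\Lambda$ used up to time $t$ sum to less than $4\Lambda_t$. Thus \eqref{eq:phase} proves \eqref{eq:envelope}.

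\subsection{From the envelope to the information gain}
The link is Doob's $L\log L$ inequality~\cite{Doob}, whose short proof we include. Fix $x$ and let $p^*=\max_{s\le t}p_s(x)$. Then $p^*\ge1$ and $\E p^*<\infty$.

Doob's maximal inequality states that $u\,\mathbb P(p^*\ge u)\le\E[p_t(x)\mathbf 1_{p^*\ge u}]$. Divide by $u$ and integrate over $u\ge1$. Using $a\log b\le a\log a+b/e$, we obtain
\[
 \E p^*\le1+\E[p_t(x)\log p^*]\le1+\E[p_t(x)\log p_t(x)]+\tfrac1e\E p^* .
\]
Integration over $x$ gives
\[
 \E\Lambda_t\le\frac e{e-1}\,(1+I_t).
\]
Since $280e/(e-1)<450$, this proves \eqref{eq:information} and completes the proof of Theorem~\ref{thm:main}. \qed

\subsection{Cost of the randomized construction}
Fix $K$ and put $L=2+\log(K/\eta)$. Replace $g_t$ by $\min(g_t,e^L)$. This does not affect the procedure as long as $\|p_t\|_\infty\le K$. It therefore suffices to bound the total number of nodes when $g_0=1+1/\eta$ and $g_t(x)$ is a supermartingale with values in $[1,e^L]$. We do so up to a finite time $T$ and then let $T\to\infty$.

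Let $\alpha=1-1/L\ge1/2$. For $a,b\in[1,e^L]$ define
\[
 H(a,b)=a^\alpha+\alpha a^{\alpha-1}(b-a),
\]
the tangent of $s\mapsto s^\alpha$ at $a$, evaluated at $b$. On $[1,e^L]$ we have $1/e\le s^{\alpha-1}\le1$. Taylor's theorem then gives the first of the inequalities
\begin{equation}\label{eq:tangent}
 b^\alpha+\frac{(b-a)^2}{4eL\max(a,b)}\le H(a,b)\le\max(a,b).
\end{equation}
The second follows from $H(a,b)=a^{\alpha-1}((1-\alpha)a+\alpha b)$.

Two potentials are used below. Both have the form $\Gamma(h)$ with $h\ge1$, and both start at $h=g_0^\alpha$. By Lemma~\ref{lem:lewis}, neither can fall by more than
\[
 \Delta=D\log(1+1/\eta).
\]

\subsubsection{Movement of the sampling density}
Let $\bar g=\max(\tilde g_{t-1},\tilde g_t)$. Lemma~\ref{lem:lewis} gives $\min(\lambda_{t-1},\lambda_t)\ge\omega_{\bar g}\min(\tilde g_{t-1},\tilde g_t)$. The functions $\lambda_t$ and $\omega_{\bar g}\bar g$ both have integral $D$, so
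\begin{equation}\label{eq:move}
 \int_\Omega(\lambda_t-\lambda_{t-1})_+\dd\mu\le\int_\Omega\omega_{\bar g}\,|\tilde g_t-\tilde g_{t-1}|\dd\mu .
\end{equation}

Put $h_t=H(\tilde g_t,g_t)$ and $h_t'=H(\tilde g_{t-1},g_t)$. The function $H$ is affine and increasing in its second argument. Hence the conditional expectation of $h_t'$ given the past is at most $h_{t-1}$, and \eqref{eq:concave} gives
\begin{equation}\label{eq:super}
 \E\,\Gamma(h_t')\le\E\,\Gamma(h_{t-1}).
\end{equation}

Where $\tilde g$ does not change, $h_t'=h_t$. Where it changes, $h_t=g_t^\alpha$ and $|\tilde g_t-\tilde g_{t-1}|\ge\bar g/2$. By \eqref{eq:tangent}, we have everywhere
\[
 h_t'-h_t\ge\frac{|\tilde g_t-\tilde g_{t-1}|}{8eL}\qquad\text{and}\qquad h_t'\le2\bar g .
\]
The second inequality implies $\omega_{\bar g}\le2\omega_{h_t'}$. Combining this with \eqref{eq:move} and \eqref{eq:concave} yields
\[
 \int_\Omega(\lambda_t-\lambda_{t-1})_+\dd\mu\le16eL\int_\Omega\omega_{h_t'}(h_t'-h_t)\dd\mu\le16eL\bigl(\Gamma(h_t')-\Gamma(h_t)\bigr).
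\]
Take expectations, apply \eqref{eq:super}, and sum over $t$. The result is
\begin{equation}\label{eq:sup}
 \E\int_\Omega\max_{t\le T}\lambda_t\dd\mu\le D+16eL\Delta .
\end{equation}

\subsubsection{Number of refinements}
Let $g$ and $g'$ be the values of the process at the stopping times $\min(t_j,T)$ and $\min(t_{j+1},T)$. By optional stopping, the conditional expectation of $H(g,g')$ at the earlier time is at most $g^\alpha$. Also $\omega_{g^\alpha}\ge\omega_g$, because $g^\alpha\le g$. Inequalities \eqref{eq:concave} and \eqref{eq:tangent} therefore give
\[
 \E\,\Gamma(g^\alpha)-\E\,\Gamma(g'^{\,\alpha})\ge\frac1{4eL}\,\E\int_\Omega\omega_g\frac{(g'-g)^2}{g+|g'-g|}\dd\mu\ge\frac1{4eL}\,\E\frac{Y^2}{D+Y}.
\]
Here $Y=\int\omega_g|g'-g|\dd\mu$, and the last step is the Cauchy--Schwarz inequality.

If $t_{j+1}\le T$, then $Y>1/(2\sqrt D)$ and thus $Y^2/(D+Y)\ge1/(8D^2)$. Summing over $j$ shows that the number $J$ of refinement times up to $T$ satisfies
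\begin{equation}\label{eq:checks}
 \E J\le1+32eLD^2\Delta .
\end{equation}

\subsubsection{Total number of nodes}
Condition on the whole sequence $(g_t)$, which is independent of the Poisson process. All nodes from step~1 come from Poisson points below the graph of $\kappa\max_t\lambda_t$. By \eqref{eq:sup}, their expected number is at most $\kappa(D+16eL\Delta)$.

At a given refinement time, step~1 provides a Poisson number of independent draws from $\lambda_t\mu/D$, with mean $\kappa D$. This number is less than $\kappa D/2$ with probability at most $e^{-\kappa D/8}\le D^{-4}$. Since $\tilde g_t/4\le g^{\pm i}\le3\tilde g_t$, Lemma~\ref{lem:lewis} gives $\omega_{g^{\pm i}}g^{\pm i}\le12\lambda_t$.

Apply Lemma~\ref{lem:nsu} with $c=12$ and $\varepsilon=D^{-4}$. Each of the $2D$ tests in step~2 fails with probability at most $2D^{-4}$, and a failure costs at most $D$ nodes. Step~2 thus adds on average at most $4D^{-2}$ nodes per refinement. With \eqref{eq:checks},
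\[
 \E N(K)\le\kappa(D+16eL\Delta)+1+128eL\Delta .
\]
This proves Theorem~\ref{thm:precise}. \qed

\subsection{Consequences}
\paragraph{Gaussian measurements.}
Let $\Omega=[0,1]^d$ and $z_s=u_s(x)+\sigma\xi_s$, where the $\xi_s$ are independent standard normal variables and each $u_s$ has Lipschitz constant at most $M>0$. Divide $\Omega$ into $m^d$ equal cubes, with $m=\lceil M\sqrt t/\sigma\rceil$. The index of the cube containing $x$ has entropy at most $d\log m$. Within one cube, the laws of the data differ by at most $d/2$ in relative entropy. Hence $I_t\le d\log m+d/2$, and all posteriors up to time $t$ are served by
\[
 \mathcal O\bigl(\eta^{-1}Dd\log(2+M\sqrt t/\sigma)\bigr)
\]
nodes on average. This holds for every prior, also if the posterior concentrates near several points or near a surface.

\paragraph{Tempering and small evidence.}
Let $\pi_t=G_t\mu/Z_t$, where $1=G_0\ge G_1\ge\dots\ge0$ and $Z_t=\int G_t\dd\mu>0$. Then $\pi_{t-1}\ge(Z_t/Z_{t-1})\pi_t$, so $\Lambda_t-\Lambda_{t-1}\le1-Z_t/Z_{t-1}$. Summing gives $\Lambda_t\le1+\log(1/Z_t)$. The cost is thus logarithmic in the inverse evidence, without any assumption on how the data arose.

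\paragraph{Surrogates refined at the nodes.}
Bound \eqref{eq:envelope} applies to the normalized proposals of the loop in~\cite{BSB}, although they depend on the nodes. Suppose instead that the unknown model has a probabilistic surrogate, so that the true posterior $\pi$ is itself random. Let $\pi_t$ be its conditional expectation given the evaluations so far. This is a Bayesian sequence relative to $\pi_0=\E\pi$, and
\[
 I_t\le\E\,\mathrm{KL}(\pi\,\|\,\pi_0)\le\E\,\mathrm{KL}(\pi\,\|\,\mu).
\]
Hence \eqref{eq:information} bounds the number of nodes requested over the entire loop.

\paragraph{Growing exactness.}
Suppose exactness is required at time $t$ on the first $D_t$ functions of a fixed sequence, with $D_t$ nondecreasing. Round $D_t$ up to a power of two and restart whenever this value changes. Theorem~\ref{thm:main} then holds with $4D_t$ in place of $D$. For linear growth of $D_t$, bounded $\Lambda_t$, and fixed $\eta$, the total cost is linear in $t$. The bound of $D_t$ nodes per update gives a quadratic total.

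\section{Worst-case test problems}\label{sec:lower}

\subsection{Rules without negative weights}
The tolerance $\eta$ cannot be dropped. Let $\Omega=\{o\}\cup\{1,2,\dots\}$, with $\mu(r)=10^{-r^2}$ and the remaining mass at $o$. Let $\Phi$ be spanned by the constant and by the functions $1$, $1/x$, and $1/x^2$ on the integers, each extended by zero at $o$. Observation $r$ reveals whether the parameter equals $r$. Here $D=4$, and $I_t$ is at most the entropy of $\mu$, which is less than $1$.

The function
\[
 \psi_r(x)=\Bigl(\frac1x-\frac1r\Bigr)^2-\frac1{r^2(r+1)^2},\qquad\psi_r(o)=0,
\]
belongs to $\Phi$ and is negative only at $r$. For $x>r$ it is at most $1/r^2$, and $\sum_{x>r}\mu(x)<\mu(r)/(r+1)^2$. Its posterior integral after $r-1$ negative answers is therefore negative. A positive rule must then contain the node $r$. With probability $\mu(o)>0.89$, every positive integer eventually becomes a node.

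\subsection{Optimality of the bounds}
\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $0<\eta\le1/200$. In each case below there are a Bayesian problem on a finite set and a space $\Phi$ of dimension at most $D$ such that the stated bound holds for every online procedure, randomized or not, that always returns $\eta$-positive rules.
\begin{enumerate}
\item[(a)] If $1\le I\le c\,\eta D^{1/3}$, the total information gain is at most $I$ and the expected number of nodes is at least $cDI/\eta$. A node set chosen before the data must have at least $cDe^{cI/\eta}$ elements.
\item[(b)] If $K\ge4$ and $\log(K/\eta)\le cD^{1/3}$, then $\E N(K)\ge cD\log K\log(1/\eta)$.
\end{enumerate}
\end{theorem}

In these ranges, Theorem~\ref{thm:main} is optimal up to a constant. For $K\ge1/\eta$, Theorem~\ref{thm:precise} is optimal up to the factor $\log D$. Both parts follow from one family of problems.

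\subsubsection{Statistical model}
Let $n=\lfloor(D-1)/2\rfloor$ and
\[
 \Omega=\{o\}\cup\bigl(\{1,\dots,R\}\times\{0,1\}^k\times\{1,\dots,n\}\bigr).
\]
The three coordinates are called the layer, the word, and the column. Layer $r$ has prior mass $a_r=a_120^{1-r}$, spread uniformly. We require $a_1\le1/4$ and $a_R\ge50\eta$. The remaining mass, which exceeds $1/2$, lies at $o$.

The data come in $R$ rounds. In round $r$, a total of $k$ bits are observed one at a time. They spell the word of the parameter if it lies in layer $r$, and they are independent fair coins otherwise. For $r<R$, one further observation reveals whether the parameter lies in layer $r$.

A \emph{branch} is the set of points in one layer whose words begin with a given nonempty prefix. There are at most $M=R2^{k+1}$ branches. Assume that
\begin{equation}\label{eq:size}
 n>10^4k^2\log M .
\end{equation}
Assign to each branch $S$ a vector $\xi_S\in\{\pm n^{-1/2}\}^n$, such that $|\langle\xi_S,\xi_{S'}\rangle|\le1/(50k)$ for $S\ne S'$. By Hoeffding's inequality and \eqref{eq:size}, a random choice has this property with positive probability; this is the usual construction of nearly orthogonal vectors, cf.~\cite{JL}. Put $\Xi(x)=\sum_{S\ni x}\xi_S$, so that $\Xi(o)=0$.

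Let $\Phi$ be spanned by the constant, the $n$ column indicators, and the $n$ coordinates of $\Xi$. Every point other than $o$ lies in exactly $k$ branches. Hence $\psi_S=\langle\xi_S,\Xi\rangle\in\Phi$ satisfies
\begin{equation}\label{eq:indicator}
 |\psi_S-\mathbf 1_S|\le1/50,\qquad\psi_S(o)=0 .
\end{equation}

\subsubsection{Nodes required at one time}
Condition on the parameter being $o$. After $t\ge1$ bits of round $r$, let $S$ be the branch that they spell. Before normalization, the posterior has mass $\mu(o)$ at $o$, mass $a_r$ spread uniformly over $S$, and the prior mass on all later layers. It has no other mass.

Let $Q$ be the posterior mass of $\Omega\setminus\{o\}$. Then $Q\ge50\eta$, every column has mass $Q/n$, and $S$ has mass at least $0.95Q$. The posterior density is at most $2^{k+1}$.

Consider an $\eta$-positive rule. By exactness for the column indicators, the absolute values of its weights outside $o$ sum to at most $Q+2\eta\le1.04Q$. By exactness for $\psi_S$ and \eqref{eq:indicator}, its total weight on $S$ is at least
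\[
 0.95Q-\frac{Q+1.04Q}{50}>0.9Q .
\]
On the other hand, the positive weights in any $j$ columns sum to at most $jQ/n+\eta\le(j/n+0.02)Q$. The branch $S$ therefore contains at least $0.88n$ nodes.

\subsubsection{Nodes required over time}
Fix a round. Let $Y_0$ be the number of nodes in its layer when the round starts, and let $Y_t$ be the number of nodes in the current branch after bit $t$ has been processed. Let $A_t$ be the number of those added at that step.

Each bit is fair and independent of the earlier choices, so $\E Y_t=\frac12\E Y_{t-1}+\E A_t$. Summing over $t$ gives
\[
 \E Y_0+\sum_{t=1}^k\E A_t\ge\frac12\sum_{t=1}^k\E Y_t\ge0.44\,nk .
\]
The left side counts distinct nodes in this layer. The layers are disjoint, and the conditioning event has probability greater than $1/2$. The expected number of nodes is therefore at least $0.22\,nkR$.

For (a), take $R=1$, $a_1=50\eta$, and $k=\lfloor I/(50\eta\log2)\rfloor$. The information gain is $a_1k\log2\le I$, and $nk$ is of order $DI/\eta$. A node set fixed in advance needs $0.88n$ nodes in each of the $2^k$ disjoint branches of length $k$.

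For (b), take $a_1=1/4$, $k=\lfloor\log_2K\rfloor-1$, and $R=1+\lfloor\log_{20}(1/(200\eta))\rfloor$. On the conditioning event the density never exceeds $K$, so all the nodes counted above contribute to $N(K)$.

In both cases \eqref{eq:size} holds if $c$ is small enough. This proves Theorem~\ref{thm:lower}. \qed

\section{Conclusions}\label{sec:concl}
Nested quadrature rules can be kept exact along an entire sequence of posteriors, with negative weight at most $\eta$, using $\mathcal O(D(1+I)/\eta)$ model evaluations on average. This order cannot be improved in general. Adapting the nodes to the posterior reduces the worst-case dependence on the information gain from exponential to linear. The dependence on $1/\eta$ can be made polylogarithmic, at the price of replacing the information gain by the logarithm of a bound on the density.

Some questions remain open. We do not know whether the factor $\log D$ in Theorem~\ref{thm:precise} is needed, or whether that theorem extends to distributions that depend on the nodes. Only model evaluations have been counted. The deterministic construction requires integrals over polyhedra in $\R^D$, and no efficient implementation of it is claimed.

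\end{document}
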